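# From Dirichlet to Rényi: Minimax Exploration in RL without a Stationary Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We introduce Rényi-FTRL, an algorithm for episodic tabular reinforcement learning with $S$ states, $A$ actions, horizon $H$ and $T$ episodes. Its guarantee requires stationary transitions *only along the policy it is compared with*. At all other state-action pairs, which the agent cannot identify in advance, an adaptive adversary may choose the next state in every episode. For every $T$, with probability $1-\delta$, the regret is $O\big(\sqrt{H^3SAT(\log(8S)\log(4H)+\log(1/\delta))}\big)$. This improves both the bound and the hypothesis of the Bayes-UCBVI theorem of Tiapkin et al. (2022). Bayes-UCBVI itself can have linear regret in our setting. If each pair used by the comparator may also be corrupted $B$ times, the regret increases by $O(H^2SAB\log(HSAT))$. Both terms are optimal up to logarithmic factors. The main tool is a curvature bound for a Rényi entropy of flows, which lets us dispense with estimating the transitions.

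## 1 Introduction

An agent in reinforcement learning (RL) decides where to explore by extrapolating from the transitions it has seen. Regret analyses usually justify this by assuming that every state-action pair follows the same law in every episode, including the pairs that a good policy never uses. We show that the minimax regret rate needs no assumption on those pairs.

Our starting point is the main theorem of Tiapkin et al. (2022). In a stage-dependent episodic Markov decision process (MDP), their Bayes-UCBVI algorithm has, with probability $1-\delta$, regret
$$O\big(\sqrt{H^3SAT}\,\iota+H^3S^2A\,\iota^2\big),\qquad \iota=\log(HSAT/\delta).$$
As for UCBVI (Azar et al., 2017), this meets the lower bound $\Omega(\sqrt{H^3SAT})$ (Domingues et al., 2021) up to logarithms once $T\ge H^3S^3A$.

One line of later work sharpens the bound. Zhang et al. (2024) remove the second-order term, and Lee and Oh (2025) reduce the logarithms. Zamir et al. (2026) obtain an expected regret with no logarithm in the leading term. Li and Tsuchiya (2026) extend the rate to adversarial rewards; see also Zhang (2026). All of these results assume that all transitions are stationary, meaning the same in every episode.

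A second line of work weakens that assumption. Corruption-robust algorithms (Lykouris et al., 2021; Wei et al., 2022; Jin et al., 2023) pay for the *total* corruption. Their bounds therefore become linear in $T$ when a single irrelevant pair changes persistently. Lim et al. (2013) allow an unknown set of adversarial pairs, with a regret linear in $S$. More general models are covered by Tian et al. (2021), at rate $T^{2/3}$, and by Appel and Kosoy (2025), with a larger power of $S$. Schlisselberg et al. (2026) study a different problem, in which whole steps are adversarial and every policy must cross them.

To our knowledge, the minimax rate was not known to be attainable with an unknown set of adversarial pairs. We attain it for every $T$. Our contributions are the following.

- We propose Rényi-FTRL and bound its regret when only the comparator's transitions are stationary, up to $B$ corruptions each (Theorem 3.1). In ordinary MDPs the bound has no second-order term (Corollary 3.2).
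- We prove a lower bound that matches both terms up to logarithms (Theorem 3.3).
- We show that Bayes-UCBVI can have linear regret under the weaker hypothesis (Proposition 3.4), so the algorithm has to change.

| Algorithm | Order of the regret | Stationary pairs |
|---|---|---|
| Bayes-UCBVI (Tiapkin et al., 2022) | $\sqrt{H^3SAT}\,\iota+H^3S^2A\iota^2$ | all |
| MVP (Zhang et al., 2024) | $\sqrt{H^3SAT\iota^5}$ | all |
| MORE-UCBVI (Zamir et al., 2026), in expectation | $\sqrt{H^3SAT}+H^3S^2A\log^2T$ | all |
| Li and Tsuchiya (2026) | $\sqrt{H^3SAT}\,\iota^2+\mathrm{poly}(H,S,A)\,\iota$ | all |
| Lim et al. (2013) | $\mathrm{poly}(H,\iota)\,S\sqrt{AT}$ | unknown subset |
| **Rényi-FTRL (this paper)** | $\sqrt{H^3SAT(\Lambda+\log(1/\delta))}$ | unknown subset |
| Lower bound (Theorem 3.3) | $\min\{HT,\sqrt{H^3SAT\log(1/\delta)}\}$ | all |

*Table 1. Regret bounds for $B=0$, with $\Lambda=\log(8S)\log(4H)$.*

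## 2 Setting

We fix a *nominal* episodic MDP $(\mathcal S,\mathcal A,H,p,r)$ with $A\ge2$ and initial state $s_1$. Let $\mathcal X$ be the set of triples $x=(h,s,a)$ with $h\in[H]$, where $s=s_1$ if $h=1$. The triple $x$ has a known reward $r(x)\in[0,1]$ and an unknown nominal transition $p(\cdot|x)$. We set $d=SAH\ge|\mathcal X|$ and $\bar r=r/H$.

**Learning problem.** Before episode $t$ the agent chooses a randomized Markov policy $\pi^t$. At step $h$ it draws $a_h^t\sim\pi_h^t(\cdot|s_h^t)$ with fresh randomness, and we write $x_h^t=(h,s_h^t,a_h^t)$. An adversary who knows the algorithm and the whole history, including $a_h^t$, then chooses a distribution $p_h^t$ on $\mathcal S$. The agent observes only $s_{h+1}^t\sim p_h^t$.

**Assumption 2.1.** There are a deterministic set $\mathcal G\subseteq\mathcal X$ and an integer $B\ge0$ such that, almost surely, every $x=(h,s,a)\in\mathcal G$ satisfies
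$$\sum_{t=1}^T\mathbb 1\{x_h^t=x\}\,\mathrm{TV}\big(p_h^t,\,p(\cdot|x)\big)\le B .$$

The agent knows $B$ but not $\mathcal G$. Nothing is assumed outside $\mathcal G$. The setting of Tiapkin et al. (2022) is the case $\mathcal G=\mathcal X$, $B=0$.

**Policy & value functions.** We add an absorbing pseudo-state $s_0$ with zero reward and set $\mathcal S'=\mathcal S\cup\{s_0\}$. Let $p^{\mathcal G}(\cdot|x)$ equal $p(\cdot|x)$ for $x\in\mathcal G$, and the Dirac mass at $s_0$ otherwise. Let $V^\star_{\mathcal G}$ be the optimal value at $s_1$ under $p^{\mathcal G}$. A policy is thus credited with its rewards up to and including its first triple outside $\mathcal G$.

If some optimal policy of the nominal MDP stays in $\mathcal G$, then $V^\star_{\mathcal G}$ is the usual optimal value $V_1^\star(s_1)$. For this it suffices that $\mathcal G$ contain one optimal action for each state and step.

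**Regret.** We define
$$\mathfrak R^T=T\,V^\star_{\mathcal G}-\sum_{t=1}^T\sum_{h=1}^Hr(x_h^t).$$

**Flows.** A *flow* is a map $q:\mathcal X\times\mathcal S'\to\mathbb R_+$ whose marginals $q(x)=\sum_{s'}q(x,s')$ satisfy
$$\sum_aq(1,s_1,a)=1,\qquad \sum_aq(h+1,s',a)=\sum_{x\text{ at step }h}q(x,s')\quad(h<H,\ s'\in\mathcal S).$$
Each step carries mass at most one. A positive flow defines a policy $\pi_h(a|s)\propto q(h,s,a)$ and a model $\tilde p_x(s')=q(x,s')/q(x)$. By induction on $h$, this policy visits $x$ with probability $q(x)$ in this model.

We denote by $q^\star$ the flow of a fixed optimal policy under $p^{\mathcal G}$. Thus $q^\star(x,s')=q^\star(x)p^{\mathcal G}(s'|x)$ and $\sum_xq^\star(x)r(x)=V^\star_{\mathcal G}$.

**Additional notation.** We write $\mu f=\sum_{s'}\mu(s')f(s')$ and $\langle q,g\rangle=\sum_{x,s'}q(x,s')g(x,s')$. Throughout, $\Lambda=\log(8S)\log(4H)$.

## 3 Algorithm

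Rényi-FTRL runs follow-the-regularized-leader (FTRL) over *all* flows, so it selects a policy and a model together. After each episode it lowers the score of the models that predicted better next states than those observed. Besides $B$, it has one parameter $\lambda\in(0,1]$.

**Planning.** Let $\gamma=1-1/\log(8S)\in(1/2,1)$ and $\eta=1/256$. The regularizer is a sum of shifted Rényi entropies of the unnormalized outgoing flows:
$$\Phi(q)=\frac1{1-\gamma}\sum_{x\in\mathcal X}\log\big(1+Z_x(q)\big),\qquad Z_x(q)=\sum_{s'\in\mathcal S'}\big(d\,q(x,s')\big)^\gamma .$$
Given past scores $g^1,\dots,g^{t-1}$, the flow $q^t$ maximizes
$$F_t(q)=\Phi(q)+\eta\sum_{\tau<t}\langle q,g^\tau\rangle. \tag{1}$$
This flow is positive (Appendix B). We denote its policy by $\pi^t$ and its model by $\tilde p^t$.

**Evaluation.** Set $\beta^t(x)=\lambda^2/(d\,q^t(x))$. Starting from $W^t_{H+1}\equiv1$ and $W_h^t(s_0)=1$, compute backward, for $x=(h,s,a)$,
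$$U^t(x)=\min\Big\{1,\ e^{2\beta^t(x)-\lambda\bar r(x)}\,\tilde p^t_xW^t_{h+1}\Big\},\qquad W_h^t(s)=\sum_a\pi_h^t(a|s)\,U^t(h,s,a). \tag{2}$$
One can read $-(H/\lambda)\log W^t_h$ as a penalized value function. Call $x$ *active* if $U^t(x)<1$, and define
$$z_x^t(s')=1-\sqrt{W_{h+1}^t(s')\big/\tilde p_x^tW^t_{h+1}} .$$
This quantity is positive when $s'$ is better than the model's average prediction. All these objects are determined before episode $t$ starts.

**Score.** Let $\mathcal I^t$ be the set of active triples visited in episode $t$. For $x\in\mathcal I^t$, let $(2^{-j-1},2^{-j}]$ be the dyadic interval containing $q^t(x)$. Set $\chi^t(x)=1$ if fewer than $B$ earlier episodes $\tau$ had both $x\in\mathcal I^\tau$ and $q^\tau(x)$ in this interval. Otherwise set $\chi^t(x)=0$. For $x$ at step $h$, the score is
$$g^t(x,s')=\lambda\bar r(x)+\frac{\mathbb 1\{x\in\mathcal I^t\}}{q^t(x)}\Big(2z_x^t(s^t_{h+1})-2z_x^t(s')+\beta^t(x)+4\lambda\chi^t(x)\Big). \tag{3}$$

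> **Algorithm 1: Rényi-FTRL.** Input: $\lambda$ and $B$. For $t=1,\dots,T$:
> 1. Compute $q^t$ from (1) and $W^t$ from (2).
> 2. Play $\pi^t$ and observe the trajectory.
> 3. Compute $g^t$ from (3).

### 3.1 Analysis

Our main result is proved in Appendices A and B and outlined in Section 3.2.

**Theorem 3.1.** *Let $T\ge1$, $\delta\in(0,1)$, $L=256\Lambda+\log(2/\delta)$ and $\lambda=\min\{1,\sqrt{dL/(3T)}\}$. Under Assumption 2.1, with probability at least $1-\delta$, Rényi-FTRL satisfies*
$$\mathfrak R^T\le\sqrt{12\,H^3SAT\,L}+4H^2SA\,B\log_2(HSAT).$$

The bound does not depend on what happens outside $\mathcal G$. Inside $\mathcal G$, a budget of up to $\sqrt{TL/d}\,/\log_2(dT)$ corruptions *per triple* changes only the constant.

**Corollary 3.2.** *In a stationary MDP, with $B=0$ and with probability at least $1-2\delta$,*
$$\sum_{t=1}^T\big(V_1^\star(s_1)-V_1^{\pi^t}(s_1)\big)\le4\sqrt{H^3SAT\,L}.$$
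*The same holds for the deterministic policies obtained by drawing all actions before each episode.*

Since $L=O(\iota^2)$, this is at least as good as the first term of the Bayes-UCBVI bound, and the second term is absent. The next two results are proved in Appendix C.

**Theorem 3.3.** *There is a universal constant $c>0$ with the following property. Let $S\ge6$, $A\ge2$, $H\ge3\lceil\log_2S\rceil$, $T\ge1$, $B\ge0$ and $\delta<1/8$. For every algorithm, there is an environment satisfying Assumption 2.1 in which, with probability greater than $\delta$,*
$$\mathfrak R^T\ge c\min\Big\{HT,\ \sqrt{H^3SAT\log(1/\delta)}+H^2SAB\Big\}.$$
*For $B=0$ this environment is a stationary MDP.*

Suppose in addition that $B=0$ and $\log(1/\delta)\ge\Lambda$. Then the two theorems show that giving an adversary every transition off the optimal policy changes the minimax regret by at most a universal factor, for every $T$.

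**Proposition 3.4.** *Fix $\delta$. For even $T$ there is an environment with $S=6$, $A=2$, $H=4$, $B=0$ and $V^\star_{\mathcal G}=V_1^\star(s_1)$ in which Bayes-UCBVI, tuned as in Theorem 3.1 of Tiapkin et al. (2022), has $\mathfrak R^T\ge T/10-O(\sqrt T)$.*

**Complexity.** Each episode requires one concave maximization in $O(HS^2A)$ variables under linear constraints, which we assume is solved exactly. It also requires one backward pass of cost $O(HS^2A)$.

**Comparison with earlier methods.** Online learning over occupancy measures goes back to Zimin and Neu (2013) and Rosenberg and Mansour (2019). The closest method is that of Li and Tsuchiya (2026), who feed importance-weighted temporal-difference errors to FTRL. The difference of the two $z$-terms in (3) is a variant of their idea. They restrict the flows to confidence intervals around estimated transitions and pay a polynomial second-order term. Our regularizer removes the need for these intervals, and the form of (2)–(3) makes the analysis of the agent's own score pathwise.

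Several other ingredients are borrowed:

- The bias $\beta^t$ follows Exp3.P (Auer et al., 2002).
- The term $\chi^t$ adapts the amortized bonus of Jin et al. (2023).
- Recursion (2) is a clipped exponential Bellman equation (Howard and Matheson, 1972).
- Power regularizers, including those with exponent near one, come from the bandit literature (Audibert and Bubeck, 2009; Zimmert and Lattimore, 2019).

The closest setting is that of Lim et al. (2013). Their adversary is confined to known uncertainty sets, and their benchmark is the resulting max-min value. For an unconstrained adversary, that value equals $V^\star_{\mathcal G}$ when every step has a state of value zero. In general it can be larger.

### 3.2 Proof sketch

**Step 1. Curvature of the regularizer.** For a positive flow $q$, let $D(y,q)=\Phi(q)+\langle\nabla\Phi(q),y-q\rangle-\Phi(y)$. The regularizer is curved in each of the roughly $dS$ coordinates, although its range is only $d\Lambda$. This is why no $S^2$ term appears.

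**Lemma 3.5.** *Every flow $y$ satisfies $0\le\Phi(y)\le d\Lambda$. Moreover, for every positive flow $q$,*
$$D(y,q)\ge\sum_{x}\frac1{4q(x)+1/d}\sum_{s'}\Big(\sqrt{y(x,s')}-\sqrt{q(x,s')}\Big)^2 .$$

**Step 2. Optimism.** The scores do not underestimate the comparator by much. This is the only step that uses Assumption 2.1.

**Lemma 3.6.** *On the event $\mathcal E^\star$ of Appendix A.1,*
$$\sum_{t=1}^T\langle q^\star,g^t\rangle\ge\frac{\lambda T}{H}V^\star_{\mathcal G}-\frac d2\log\frac2\delta .$$

**Step 3. A pathwise bound for the agent.** For $x\in\mathcal I^t$ at step $h$, let $\zeta^t(x)=z_x^t(s_{h+1}^t)^2+\tilde p_x^t\big[(z^t_x)^2\big]$. Let $\xi^t=\sum_h\log\big(U^t(x_h^t)/W_h^t(s_h^t)\big)$, which measures the effect of the agent's own randomization.

**Lemma 3.7.** *For every episode and every trajectory,*
$$\langle q^t,g^t\rangle\le\lambda\sum_h\bar r(x_h^t)+\xi^t+\frac52\lambda^2-\sum_{x\in\mathcal I^t}\Big(\frac{\zeta^t(x)}2+\beta^t(x)-4\lambda\chi^t(x)\Big).$$

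The negative terms cancel the stability cost of FTRL, whichever next states the adversary chooses. The remaining terms are $dL$, $3\lambda^2T$ and the total cost of $\chi$. Our choice of $\lambda$ balances the first two.

## 4 Conclusion

The rate $\sqrt{H^3SAT}$ is attainable for every $T$, up to logarithms that do not depend on $A$ or $T$, as soon as one optimal policy has stationary transitions. Two questions remain open.

**The factor $\Lambda$.** We do not remove $\sqrt\Lambda$ at constant confidence. In fully stationary MDPs with very large $T$, the expected-regret bound of Zamir et al. (2026) is sharper than ours by this factor. We do not know whether any such factor is necessary under Assumption 2.1.

**Stronger benchmarks.** Our comparator earns nothing after its first triple outside $\mathcal G$. We do not know whether the max-min value of Lim et al. (2013) can always be matched at the same rate.

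# Appendix

## A Rényi-FTRL Proofs

We omit the index $t$ when a single episode is considered.

**Lemma A.1.** *For every triple $x$:*

1. *If $x$ is active, then $\beta(x)<\lambda/2$, or equivalently $q(x)>2\lambda/d$.*
2. *We have $\max z_x-\min z_x\le\lambda$ and $|z_x|\le\lambda$, and $z_x$ is minimal at $s_0$.*
3. *We have $2\tilde p_xz_x=\tilde p_x[z_x^2]$.*

*Proof.* Backward induction in (2) gives $e^{-\lambda(H-h+1)/H}\le W_h\le1$. If $x$ is active at step $h$, then $2\beta(x)<\lambda\bar r(x)-\log\tilde p_xW_{h+1}\le\lambda$. This proves item 1.

The function $\ell=W_{h+1}/\tilde p_xW_{h+1}$ has mean one under $\tilde p_x$, so $\min\ell\le1\le\max\ell$. It also satisfies $\max\ell\le e^\lambda\min\ell$. Hence $z_x=1-\sqrt\ell$ takes values in an interval that contains $0$ and has length at most $e^{\lambda/2}-1\le\lambda$. It is minimal at $s_0$ because $W_{h+1}(s_0)=1$. This proves item 2.

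Item 3 follows by expanding $\tilde p_x[(1-z_x)^2]=1$. ∎

### A.1 Concentration events

With $x=x_h^t$, define
$$Y_h^t=\mathbb 1\{x\in\mathcal I^t\}\,\frac{q^\star(x)}{q^t(x)}\Big(2z_x^t(s_{h+1}^t)-2p_h^tz_x^t+\beta^t(x)\Big),$$
$$\mathcal E^\star=\Big\{\sum_{t,h}Y_h^t\ge-\frac d2\log\frac2\delta\Big\},\qquad \mathcal E^{\rm act}=\Big\{\sum_t\xi^t\le\log\frac2\delta\Big\}.$$

**Lemma A.2.** *Each of these events has probability at least $1-\delta/2$.*

*Proof.* Condition on everything that precedes the draw of $s_{h+1}^t$. This fixes $x$, $p_h^t$, $z_x^t$, $q^t$ and whether $x$ is active.

If $x$ is inactive, then $Y_h^t=0$. If $x$ is active, then $(2/d)Y_h^t$ has conditional mean $2\lambda^2q^\star(x)/(d\,q^t(x))^2$. By Lemma A.1 it lies in an interval of length $4\lambda q^\star(x)/(d\,q^t(x))$. Hoeffding's lemma and $q^\star(x)\le1$ give
$$\log\mathbb E\big[e^{-(2/d)Y_h^t}\,\big|\,\text{past}\big]\le\frac{2\lambda^2\big(q^\star(x)^2-q^\star(x)\big)}{(d\,q^t(x))^2}\le0 .$$
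Therefore $\mathbb E\exp\big(-(2/d)\sum_{t,h}Y_h^t\big)\le1$.

Next, condition on everything that precedes the draw of $a_h^t$. By (2), the ratio $U^t(x_h^t)/W_h^t(s_h^t)$ has conditional mean one. Therefore $\mathbb E\exp(\sum_t\xi^t)=1$.

Markov's inequality gives both claims. ∎

### A.2 Optimism

*Proof of Lemma 3.6.* Write $p_x^{\mathcal G}=p^{\mathcal G}(\cdot|x)$, and let $h$ denote the step of $x$. By (3),
$$\sum_t\langle q^\star,g^t\rangle=\frac{\lambda T}HV^\star_{\mathcal G}+\sum_{t,h}Y_h^t+\sum_xq^\star(x)\,\Delta(x),$$
where
$$\Delta(x)=\sum_{t:\,x\in\mathcal I^t}\frac{2(p_h^t-p_x^{\mathcal G})z_x^t+4\lambda\chi^t(x)}{q^t(x)} .$$
It suffices to prove that $\Delta(x)\ge0$ for every $x$.

If $x\notin\mathcal G$, then $p_x^{\mathcal G}z_x^t=z_x^t(s_0)=\min z_x^t$. Every term of $\Delta(x)$ is then nonnegative.

Now let $x\in\mathcal G$. Fix $j$, and consider the $n$ episodes with $x\in\mathcal I^t$ and $q^t(x)\in(2^{-j-1},2^{-j}]$. Lemma A.1 gives $|(p_h^t-p_x^{\mathcal G})z_x^t|\le\lambda\,\mathrm{TV}(p_h^t,p_x^{\mathcal G})$. By Assumption 2.1, these distances sum to at most $\min(n,B)$ over the $n$ episodes. The first terms therefore contribute at least $-2\lambda\,2^{j+1}\min(n,B)$.

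Exactly $\min(n,B)$ of these episodes have $\chi^t(x)=1$, so the second terms contribute at least $4\lambda\,2^j\min(n,B)$. The two bounds cancel. Summing over $j$ gives $\Delta(x)\ge0$. ∎

### A.3 The pathwise bound

*Proof of Lemma 3.7.* We bound $-\log W_1(s_1)$ from below using the model $\tilde p$, and from above using the observed trajectory.

By (2) and $U\le1$,
$$e^{-\lambda\bar r(x)}\,\tilde p_xW_{h+1}\ge e^{-2\beta(x)}U(x)\ge U(x)-2\beta(x).$$
Run $\pi$ in the model $\tilde p$, stopping at $s_0$, and let $R\in[0,1]$ be the sum of the normalized rewards $\bar r$. Unroll the last inequality and bound the factors $e^{-\lambda\bar r}$ that multiply $\beta$ by one. This gives
$$W_1(s_1)\le\mathbb E\,e^{-\lambda R}+2\sum_xq(x)\beta(x)\le1-\lambda\sum_xq(x)\bar r(x)+\frac{\lambda^2}2+2\lambda^2 .$$
Since $-\log w\ge1-w$,
$$\lambda\sum_xq(x)\bar r(x)\le-\log W_1(s_1)+\frac52\lambda^2. \tag{4}$$

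Along the observed trajectory, telescoping and $W_{H+1}\equiv1$ give
$$-\log W_1(s_1)=\xi+\sum_{h=1}^H\log\frac{W_{h+1}(s_{h+1})}{U(x_h)}. \tag{5}$$
If $x_h$ is inactive, then $U(x_h)=1$, so the $h$-th summand is at most $0\le\lambda\bar r(x_h)$.

If $x=x_h$ is active, write $z^+=z_x(s_{h+1})$. The summand equals $\lambda\bar r(x)-2\beta(x)+2\log(1-z^+)$. The inequality $\log(1+y)\le y-y^2/4$ on $(-1,1]$ and item 3 of Lemma A.1 give
$$2\log(1-z^+)\le-2z^+-\frac{(z^+)^2}2\le-\big(2z^+-2\tilde p_xz_x\big)-\frac{\zeta(x)}2. \tag{6}$$

Finally, by (3),
$$\langle q,g\rangle=\lambda\sum_xq(x)\bar r(x)+\sum_{x\in\mathcal I}\big(2z^+-2\tilde p_xz_x+\beta(x)+4\lambda\chi(x)\big).$$
Substituting (4), (5) and (6) proves the lemma. ∎

### A.4 Proof of Theorem 3.1

**Lemma A.3.** *For every episode and every trajectory,*
$$\frac{F_{t+1}(q^{t+1})-F_t(q^t)}\eta\le\langle q^t,g^t\rangle+\frac{\lambda^2}2+\sum_{x\in\mathcal I^t}\Big(\frac{\zeta^t(x)}2+\beta^t(x)+4\lambda\chi^t(x)\Big).$$

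*Proof.* Write $q=q^t$ and $y=q^{t+1}$. First-order optimality of $q$ gives $F_t(y)-F_t(q)\le-D(y,q)$. Hence
$$F_{t+1}(y)-F_t(q)\le\eta\langle q,g\rangle+\Sigma,\qquad \Sigma=\eta\langle y-q,g\rangle-D(y,q).$$
Define
$$M_x=4+\frac1{d\,q(x)},\qquad u_x(s')=q(x)\,g(x,s'),\qquad w_x(s')=\sqrt{\frac{y(x,s')}{q(x,s')}}-1 .$$
For $x\in\mathcal I$, let $b_x=\beta(x)+4\lambda\chi(x)$.

We always have $M_xq(x)\le5$. For $x\in\mathcal I$, Lemma A.1 gives $M_x\lambda\le9/2$ and $b_x\le9\lambda/2$, so $M_xb_x\le21$. It also bounds the difference of the $z$-terms in (3) by $2\lambda$. Thus $M_xu_x\le5+9+21$ for every $x$, and in particular $\eta u_x\le1/(2M_x)$. By Lemma 3.5,
$$\Sigma\le\sum_x\tilde p_x\Big[\eta u_x(w_x^2+2w_x)-\frac{w_x^2}{M_x}\Big]\le\sum_x\tilde p_x\Big[2\eta u_xw_x-\frac{w_x^2}{2M_x}\Big]\le2\eta^2\sum_xM_x\,\tilde p_x[u_x^2].$$

The function $u_x$ equals $\lambda q(x)\bar r(x)$, plus the three terms $2z^+$, $-2z_x$ and $b_x$ when $x\in\mathcal I$. The square of a sum of four terms is at most four times the sum of their squares. Since $8\eta=1/32$,
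$$\frac\Sigma\eta\le\frac1{32}\Big(\lambda^2\sum_xM_xq(x)^2\bar r(x)^2+\sum_{x\in\mathcal I}\big(4M_x\zeta(x)+M_xb_x^2\big)\Big).$$
The first sum is at most $5\sum_xq(x)\bar r(x)\le5$. Because $\zeta(x)\le2\lambda^2$, we have $4M_x\zeta(x)\le16\zeta(x)+8\beta(x)$. Also $M_xb_x^2\le21b_x$ and $\beta(x)\le b_x$. Therefore
$$\frac\Sigma\eta\le\frac5{32}\lambda^2+\sum_{x\in\mathcal I}\Big(\frac{\zeta(x)}2+\frac{29}{32}b_x\Big),$$
which implies the claim. ∎

*Proof of Theorem 3.1.* If $3T\le dL$, then $\mathfrak R^T\le HT\le H\sqrt{dLT/3}$ and the bound holds. So assume that $\lambda=\sqrt{dL/(3T)}<1$. We work on $\mathcal E^\star\cap\mathcal E^{\rm act}$, which has probability at least $1-\delta$ by Lemma A.2.

Combining Lemmas 3.7 and A.3 cancels $\zeta^t$ and $\beta^t$:
$$\frac{F_{t+1}(q^{t+1})-F_t(q^t)}\eta\le\lambda\sum_h\bar r(x_h^t)+\xi^t+3\lambda^2+8\lambda\sum_{x\in\mathcal I^t}\chi^t(x). \tag{7}$$

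An active triple has $q^t(x)\in(2\lambda/d,1]$, and this range meets at most $\log_2(d/\lambda)$ dyadic intervals. Since $d/\lambda=\sqrt{3dT/L}\le\sqrt{dT}$,
$$\sum_t\sum_{x\in\mathcal I^t}\chi^t(x)\le\tfrac12\,dB\log_2(dT).$$

By Lemma 3.5, $F_1(q^1)\le d\Lambda$ and $F_{T+1}(q^{T+1})\ge F_{T+1}(q^\star)\ge\eta\sum_t\langle q^\star,g^t\rangle$. Summing (7) over $t$ and applying Lemma 3.6 gives
$$\frac\lambda H\,\mathfrak R^T\le256\,d\Lambda+\Big(\frac d2+1\Big)\log\frac2\delta+3\lambda^2T+4\lambda dB\log_2(dT).$$
As $d\ge2$, the first two terms sum to at most $dL$. Hence
$$\mathfrak R^T\le H\Big(\frac{dL}\lambda+3\lambda T\Big)+4HdB\log_2(dT)=H\sqrt{12\,dLT}+4HdB\log_2(dT).\qquad∎$$

*Proof of Corollary 3.2.* Given the past and the policy $\pi^t$, the return of episode $t$ lies in $[0,H]$ and has mean $V_1^{\pi^t}(s_1)$. By the Azuma–Hoeffding inequality, with probability at least $1-\delta$ the sum in the corollary exceeds $\mathfrak R^T$ by at most
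$$H\sqrt{T\log(1/\delta)/2}\le\tfrac12H\sqrt{dLT}.$$
We conclude with Theorem 3.1 and $\sqrt{12}+1/2\le4$. In a stationary MDP, drawing the actions in advance does not change the law of the trajectories. The same argument therefore applies to the drawn deterministic policies. ∎

## B The Rényi Regularizer

The function $\Phi$ is continuous and concave on the compact convex set of flows, so (1) has a maximizer.

Every maximizer is positive. Indeed, let $q^{\rm unif}$ be the positive flow with uniform actions and uniform transitions on $\mathcal S'$. Suppose that $q$ has a zero coordinate, and replace it by $(1-\varepsilon)q+\varepsilon q^{\rm unif}$. That coordinate raises the objective by a positive multiple of $\varepsilon^\gamma$, while all losses are $O(\varepsilon)$. So $q$ is not a maximizer.

*Proof of Lemma 3.5.* By Hölder's inequality and the choice of $\gamma$, every flow $y$ satisfies
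$$Z_x(y)\le(S+1)^{1-\gamma}(d\,y(x))^\gamma\le e\,(d\,y(x))^\gamma. \tag{8}$$
The map $v\mapsto\log(1+ev^\gamma)$ is concave, increasing and zero at $0$. Pad the family $(d\,y(x))_x$ with zeros to length $d$. Its average is then at most $H$, so Jensen's inequality gives
$$\Phi(y)\le\log(8S)\,d\log(1+eH)\le d\Lambda .$$
Clearly $\Phi(y)\ge0$.

For the curvature bound, let $\rho=y(x,s')/q(x,s')$. Concavity of the logarithm gives
$$\log(1+Z_x(y))-\log(1+Z_x(q))\le\frac{Z_x(y)-Z_x(q)}{1+Z_x(q)} .$$
It follows that
$$D(y,q)\ge\sum_{x,s'}\frac{(d\,q(x,s'))^\gamma}{1+Z_x(q)}\cdot\frac{1-\gamma+\gamma\rho-\rho^\gamma}{1-\gamma}. \tag{9}$$

Since $\gamma\ge1/2$, the weighted inequality of arithmetic and geometric means gives
$$1-\gamma+\gamma\rho-(1-\gamma)(\sqrt\rho-1)^2=(2\gamma-1)\rho+2(1-\gamma)\sqrt\rho\ge\rho^\gamma .$$
So the second factor in (9) is at least $(\sqrt\rho-1)^2$.

For the first factor, use (8), then $\tilde p_x(s')^\gamma\ge\tilde p_x(s')$ and $v^{-\gamma}\le1+1/v$:
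$$\frac{(d\,q(x,s'))^\gamma}{1+Z_x(q)}\ge\frac{\tilde p_x(s')^\gamma}{(d\,q(x))^{-\gamma}+e}\ge\frac{\tilde p_x(s')}{4+1/(d\,q(x))}=\frac{q(x,s')}{4q(x)+1/d}.$$
Multiplying the two bounds proves the lemma. ∎

## C Lower Bounds

### C.1 Proof of Theorem 3.3

We use the waiting-state and tree construction of Domingues et al. (2021). Let $m=\lfloor H/3\rfloor$. The states are $s_1$, two absorbing states called *good* and *bad*, and the $S-3$ nodes of a binary tree of depth $\lfloor\log_2(S-3)\rfloor\le m-1$.

At $s_1$ and at steps $h<m$, action 1 waits and every other action moves to the root. At step $m$ every action moves to the root. At a node, one action leads to each child. Every remaining action is an *exit*, which leads to the good or the bad state. The reward is 1 in the good state at steps $h>2m$, and 0 otherwise.

Call a reachable exit triple an *arm*. Each episode plays exactly one arm, no later than step $2m$. It earns $H'=H-2m\ge H/3$ if the arm leads to the good state (a success), and 0 otherwise. The number of arms is
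$$K=m\big((S-3)(A-1)+1\big)\ge d/24 .$$
We take $\mathcal G=\mathcal X$ throughout.

**The statistical term.** Under $\mathbb P_0$, every arm succeeds with probability $1/2$. Choose an arm $k$ that is played at most $T/K$ times in $\mathbb P_0$-expectation. Under $\mathbb P_k$, its success probability is raised to $1/2+\varepsilon$, where
$$\varepsilon=\tfrac14\min\Big\{1,\sqrt{K\log(1/\delta)/T}\Big\}.$$
Since $\mathrm{kl}(\frac12,\frac12+\varepsilon)=-\frac12\log(1-4\varepsilon^2)\le\frac83\varepsilon^2$, the chain rule gives $\mathrm{KL}(\mathbb P_0,\mathbb P_k)\le\frac16\log(1/\delta)$.

Let $E$ be the event that at most $T/2$ episodes succeed. By symmetry, $\mathbb P_0(E)\ge1/2$. The data-processing inequality then gives
$$\mathrm{KL}(\mathbb P_0,\mathbb P_k)\ge\tfrac12\log\big(1/\mathbb P_k(E)\big)-\log2 .$$
Hence $\mathbb P_k(E)\ge\delta^{1/3}/4>\delta$. On $E$, the regret in environment $k$ is at least $H'\varepsilon T$.

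**The corruption term.** Let $B\ge1$ and $T_0=\min\{T,\lfloor KB/2\rfloor\}$. Consider the environment in which all arms fail. Some arm $k$ is played at most $B/2$ times in expectation during the first $T_0$ episodes. With probability at least $1/2$, it is played at most $B$ times during those episodes.

Now let arm $k$ succeed surely in the nominal MDP, and let the adversary make its first $B$ plays fail. Assumption 2.1 holds, and the two environments agree until arm $k$ is played for the $(B+1)$-th time. With probability at least $1/2$, the first $T_0$ episodes therefore earn nothing. No episode earns more than $V^\star_{\mathcal G}=H'$, so on this event $\mathfrak R^T\ge H'T_0$.

Choosing the environment with the larger of the two bounds proves the theorem. ∎

### C.2 Proof of Proposition 3.4

**The environment.** The states are $s_1,\mathsf u,\mathsf v,\mathsf w,\mathsf g,\bot$. Every triple not listed below has reward 0 and leads to $\bot$.

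| Step | State | Action | Reward | Next state |
|---|---|---|---|---|
| 1 | $s_1$ | 1 | 0.6 | $\bot$ |
| 1 | $s_1$ | 2 | 0 | $\mathsf u$ if $t\le T/2$, else $\mathsf v$ |
| 2 | $\mathsf u$ | 1 | 0.9 | $\bot$ |
| 2 | $\mathsf u$ | 2 | 0 | $\mathsf w$ |
| 2 | $\mathsf v$ | 1, 2 | 0 | $\mathsf w$ |
| 3 | $\mathsf w$ | 2 | 0 | $\mathsf g$ if $t\le T/2$, else $\bot$ |
| 4 | $\mathsf g$ | 1, 2 | 1 | $\bot$ |

The set $\mathcal G$ contains all triples except the two time-varying ones, whose nominal successor is $\bot$. Thus $V^\star_{\mathcal G}=V_1^\star(s_1)=0.6$.

**Two properties of Bayes-UCBVI.** Its estimate $\overline Q(x)$ is $r(x)$ plus a quantile of order $\kappa\ge1/2$ of a Dirichlet-weighted average of $\overline V_{h+1}$. The weights come from the $n$ observed transitions and from $n_0=\Theta(\log T)$ pseudo-transitions to a state of maximal value. All values lie in $[0,2H]$, and $\log(1/(1-\kappa))=O(\log T)$. Let $\hat p_x$ be the empirical transition law. As $T\to\infty$, the following hold uniformly over episodes.

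- **(a)** We have $\overline Q(x)\ge r(x)+\hat p_x\overline V_{h+1}-o(1)$, where $\hat p_x$ may be any law if $n=0$. Indeed, the posterior mean is at least $\hat p_x\overline V_{h+1}$. The median is within one standard deviation of the mean, and this standard deviation is $O(n_0^{-1/2})$.
- **(b)** If $n\ge\sqrt T$, then $\overline Q(x)\le r(x)+\hat p_x\overline V_{h+1}+o(1)$. Indeed, the pseudo-transitions shift the mean by $O(n_0/n)$. By Lemma D.1 of Tiapkin et al. (2022) and Pinsker's inequality, the average exceeds its mean by $y$ with probability at most $\exp(-2ny^2/(2H)^2)$.

Call an episode *regular* if every triple it visits has already been visited at least $\sqrt T$ times. All but $O(\sqrt T)$ episodes are regular.

Suppose a regular episode takes action 1 at $s_1$, $\mathsf u$ or $\mathsf w$. Applying (b) along the rest of its trajectory shows that $\overline V$ at that state is at most $0.6+o(1)$, $0.9+o(1)$ or $o(1)$, respectively.

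**First half.** By (a), the values $\overline V_3(\mathsf w)$, $\overline V_2(\mathsf u)$ and $\overline V_1(s_1)$ are at least $1-o(1)$. For large $T$, every regular episode therefore takes action 2 at all three states. Each time-varying triple receives $T/2-O(\sqrt T)$ samples.

**Second half.** At each time-varying triple, the first-half samples remain at least a fraction $1/2-o(1)$ of the data. By (a), both $\overline V_3(\mathsf w)$ and $\overline V_2(\mathsf v)$ are at least $1/2-o(1)$. Since $\overline V_2(\mathsf u)\ge0.9$, property (a) also gives $\overline V_1(s_1)\ge0.7-o(1)$. Every regular episode therefore takes action 2 at $s_1$ and earns nothing.

The total reward is at most $T/2+O(\sqrt T)$, whereas $TV^\star_{\mathcal G}=0.6\,T$. ∎
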